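\documentclass{llncs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand\alld{\texttt{all\-diff\-erent}}
\newcommand\softad{\texttt{soft\_all\-diff\-erent}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Ot}{\tilde{O}}
\renewenvironment{proof}{\noindent{\bf Proof.}}{\mbox{}\hfill$\Box$\\}

\begin{document}

\title{Linear-Time Hyper-Arc Consistency for the Soft Alldifferent
Constraint with\\ Dense Domains or Few Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give randomized algorithms that make the soft \alld\ constraint
hyper-arc consistent from scratch, where violation is the number of equal
pairs. Suppose there are $n$ variables and $d$ values, and the domains
have total size $m$ and maximum size $\Delta$. On a word RAM the expected
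time is $O(\min\{nd,\,m+d^{2+\varepsilon}\Delta\})$ for any fixed
$\varepsilon>0$, and the result is always correct. This is $O(m)$, and
hence optimal, if $m=\Omega(nd)$ or $m=\Omega(d^{2+\varepsilon}\Delta)$.
For these instances it improves the $O(nm)$ bound of van Hoeve, and also
the bound $m\log^{O(1)}m$ given by the fastest minimum-cost flow algorithm.
\end{abstract}

\section{Introduction}
When the variables of an \alld\ constraint cannot all take distinct
values, one may ask instead that few pairs of them be equal. Petit,
R\'egin and Bessi\`ere \cite{petit} proposed this measure of violation.
Bounding it by a cost variable gives the soft \alld\ constraint.

Van Hoeve \cite{hoeve} showed how to make this constraint hyper-arc
consistent. For $n$ variables with domains of total size $m$, his
algorithm finds an assignment of minimum violation in $O(nm)$ time, and
then filters the domains in $O(m)$ time. The first step is also known as
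the optimal semi-matching problem \cite{harvey}, which Fakcharoenphol,
Laekhanukit and Nanongkai \cite{fln} solved in $O(\sqrt n\,m\log n)$ time.
Later bounds come from general minimum-cost flow algorithms. With $d$
distinct values, they are $(m+(n+d)^{3/2})\log^{O(1)}m$ \cite{brand},
then $m^{1+o(1)}$ \cite{chen}, and most recently $m\log^{O(1)}m$ expected
time, due to Wice \cite{wice}.

In all these bounds the first step costs more than the filtering. We close
this gap for two classes of instances, by proving the expected time bound
\[
O\bigl(\min\{nd,\ m+d^{2+\varepsilon}\Delta\}\bigr)
\]
for both steps together. Here $\Delta$ is the largest domain size and
$\varepsilon>0$ is fixed. The first term is $O(m)$ if an average domain
contains a constant fraction of the values, whatever the ratio of $n$ to
$d$. The second term is $O(m)$ for heavily over-constrained instances of
any density. For example, $n\ge d^{3+\varepsilon}$ suffices, and so does
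$n\ge d^{2+\varepsilon}$ if the domains have equal size. Our algorithms
call that of Wice, but only on networks much smaller than the time bound.

Section~\ref{sc:back} fixes the definitions. Section~\ref{sc:graph}
studies the dual of the flow problem on small random subgraphs.
Section~\ref{sc:min} gives two algorithms for minimizing the violation,
and Section~\ref{sc:filter} derives the main theorem from them.
Section~\ref{sc:concl} discusses related methods and the limits of the
result.

\section{Background}\label{sc:back}
Let $X=\{x_1,\dots,x_n\}$ be a set of variables, where $x\in X$ has a
finite nonempty domain $D_x$. An \emph{assignment} gives each variable a
value from its domain. The \emph{load} $\ell_a$ of a value $a$ is the
number of variables that receive $a$. The \emph{violation} of the
assignment is $\sum_a\binom{\ell_a}{2}$, and an assignment of minimum
violation is \emph{optimal}.

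\begin{definition}[Soft alldifferent]
Let $z$ be a variable with finite domain $D_z$. A solution of
$\textup{\softad}(x_1,\dots,x_n,z)$ is an assignment together with an
element of $D_z$ that is at least its violation.
\end{definition}

\begin{definition}[Hyper-arc consistency]
A constraint is hyper-arc consistent if every element of every domain is
used by some solution. To make it hyper-arc consistent is to delete
exactly the unused elements, or to report that there is no solution.
\end{definition}

\begin{example}
Let $x_1,\dots,x_5$ have domains $\{a\}$, $\{a,b\}$, $\{a,b\}$, $\{b\}$,
$\{b,c\}$, and let $D_z=\{0,1,2\}$. The minimum violation is $2$, so $0$
and $1$ are deleted from $D_z$. Setting $x_5=b$ forces a violation of at
least $4$, so $b$ is deleted from $D_{x_5}$. Nothing else is deleted.
\end{example}

We write $V=\bigcup_xD_x$, $d=|V|$, $N=n+d$, $m=\sum_x|D_x|$ and
$\Delta=\max_x|D_x|$. The values are numbered $1,\dots,d$ and the domains
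are given as lists. As in \cite{hoeve}, we access $D_z$ only to read its
maximum and to raise its minimum. The machine is a RAM with words of
$\Theta(\log N)$ bits, which can draw a random word in constant time. We
assume throughout that $N$ exceeds a suitable constant. The notation $\Ot$
hides a power of $\log N$ whose exponent is an absolute constant.

\section{Graph-Theoretic Analysis}\label{sc:graph}
We work in the bipartite graph on $X\cup V$ with edge set
$E=\{(x,a)\mid a\in D_x\}$. If $F\subseteq E$ contains an edge at every
variable, then $\opt(F)$ is the least violation of an assignment that uses
only edges of $F$.

\subsection{Flows and prices}\label{ssc:flow}
\begin{theorem}[{Wice \cite[Theorem 2.1]{wice}}]\label{thm:wice}
Consider a directed multigraph with $S$ vertices and arcs in total, and
with integer capacities, costs and demands of absolute value at most $U$.
In expected time $S\log^{O(1)}(S+U)$ one can find an integer minimum-cost
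flow together with integer vertex prices that certify its optimality, or
certify infeasibility.
\end{theorem}

Applied to the network of \cite[Theorem 3]{hoeve}, this finds an
assignment attaining $\opt(F)$ in expected time $\Ot(|F|)$. We also use
the dual problem, which is solved by the prices (see \cite{aho}). It asks
to minimize a sum of convex piecewise linear functions of prices and price
differences, subject to bounds on prices and price differences. Its
network has $O(1)$ arcs for each piece and each bound. The next lemma
keeps the number of pieces small.

\begin{lemma}\label{lem:pieces}
Let $0<\delta\le1$. Let $f$ be convex on an interval
$0\in I\subseteq[-U,U]$ with integer ends, linear between consecutive
integers, and let $f(0)=0$. Then $f$ has a linear interpolant
$\tilde f\ge f$ at $O(\delta^{-1}\log(2U))$ integer points, with
$\tilde f(0)=0$ and $\tilde f(r/(1+\delta))\le f(r)/(1+\delta)$ for all
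$r\in I$.
\end{lemma}
\begin{proof}
Put $b_0=0$ and $b_{i+1}=\max\{b_i+1,\lfloor(1+\delta)b_i\rfloor\}$.
Interpolate at the points $\pm b_i$ in $I$ and at the ends of $I$. By
symmetry let $r>0$, and let $r'=r/(1+\delta)\in[b_i,b_{i+1})$. If
$b_{i+1}=b_i+1$, then $\tilde f(r')=f(r')\le(r'/r)f(r)$. Otherwise
$b_{i+1}\le r$, and
$\tilde f(r')\le(r'/b_{i+1})f(b_{i+1})\le(r'/r)f(r)$.
\end{proof}

An assignment within $F$ defines a directed graph on $V$. It has an arc
from $a$ to $b$ whenever a variable $x$ with value $a$ has $(x,b)\in F$.
Let $\lo(a)$ be the least load of a value reachable from $a$, and let
$\hi(a)$ be the greatest load of a value that reaches $a$. Every value
reaches itself. For prices $y\in[0,n]^{X\cup V}$ define
\[
c_1(y)=\sum_{a\in V}\sum_{j=0}^{n-1}\max\{0,y_a-j\}-\sum_{x\in X}y_x .
\]
The optimality test in the following lemma is that of \cite{harvey}.

\begin{lemma}\label{lem:dual}
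If $y_x\le y_a+\beta$ for all $(x,a)\in F$, then
$-c_1(y)\le\opt(F)+n\beta$. For $\beta=0$ some such $y$ attains equality.
An assignment attains $\opt(F)$ if and only if $\lo(a)\ge\ell_a-1$ for all
$a$.
\end{lemma}
\begin{proof}
For any assignment within $F$ we have
$\sum_xy_x\le\sum_a\ell_ay_a+n\beta$. Also,
\[
\ell_ay_a-\sum_j\max\{0,y_a-j\}
=\sum_{j<\ell_a}\min\{y_a,j\}-\sum_{j\ge\ell_a}\max\{0,y_a-j\}
\le\binom{\ell_a}2,
\]
with equality if $\ell_a-1\le y_a\le\ell_a$. This proves the inequality.
If $\lo(a)\le\ell_a-2$ for some $a$, then moving variables along a path
lowers the violation. Otherwise give each value $a$, and each variable
assigned to it, the price $\lo(a)$. Then $y_x\le y_a$ on $F$, and
$-c_1(y)$ equals the violation.
\end{proof}

\subsection{A barrier on sampled subgraphs}\label{ssc:barrier}
From here to the end of Section~\ref{ssc:dense} we assume
$n,d\ge N^{1/4}$, so that $nd\ge N^{5/4}/2$. We shall move the prices
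towards an optimum in about $\sqrt k$ rounds, where $k$ is a large power
of $\log N$. Only about $nd\,k^{-5/8}$ edges will be given to the flow
algorithm. The others will be protected by short walks through random sets
of $2k$ vertices.

Let $C\ge2$ be an integer constant, to be fixed in the proof of
Theorem~\ref{thm:dense}. Put
\begin{gather*}
p=\lceil\log_2N\rceil,\quad k=p^{8C},\quad \kappa=k^{1/4},\quad
q=k^{-1/8},\quad M=4k,\quad T=Nk^4,\\
\beta=\frac1{4n},\qquad\theta=\frac1{20p^2},\qquad
\Gamma=\frac{\theta}{4096p^2},\qquad\eta=\sqrt{\frac{\Gamma}{16M}} .
\end{gather*}
The \emph{length} of $e=(x,a)$ is $s_e(y)=y_a-y_x+\beta$. The \emph{grid}
consists of the multiples of $\beta/N^3$.

Let $R$ contain each edge of $E$ independently with probability $q$. A
\emph{sample} is a set of $k$ variables and $k$ values. Draw independent
uniform samples $L_1,\dots,L_T$. Let $R[L]$ be the subgraph of $R$ induced
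by $L$, and let $E_0$ be the set of all edges of the graphs $R[L_i]$. For
$F\subseteq E$ put
\[
K(F)=\{y\in[0,n]^{X\cup V}\mid s_e(y)\ge0\text{ for }e\in F,\
s_e(y)\ge\beta\text{ for }e\in E_0\}.
\]

Let $H=R[L_i]$ carry positive edge lengths $s$. We attach two kinds of
\emph{term} to $H$, each with a vector $w$ of edge \emph{weights}. For
$e=(x,a)$ let $b_e={\bf1}_a-{\bf1}_x$. The first term is
\begin{equation}\label{eq:lewis}
\psi(s)=\min_A\Bigl[\frac1p\sum_{e\in H}
\Bigl(\frac{b_e^\top Ab_e}{s_e^2}\Bigr)^{p/2}-\frac12\ln\det A\Bigr],
\qquad w_e=\Bigl(\frac{b_e^\top Ab_e}{s_e^2}\Bigr)^{p/2},
\end{equation}
where $A$ ranges over the positive definite operators on the span of the
$b_e$. In addition, each vertex $u$ of $H$ has the term
\begin{equation}\label{eq:near}
\psi(s)=\min_{0<r\le n+1}\Bigl[\frac1{p\kappa}\sum_{e\ni u}
\ln\Bigl(1+\frac{r^p}{s_e^p}\Bigr)-\ln r\Bigr],
\qquad w_e=\frac1\kappa\cdot\frac{r^p}{r^p+s_e^p}.
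\end{equation}
In both cases the minimizer exists and is unique, and the weights are
evaluated at it. The weights in (\ref{eq:lewis}) are the $\ell_p$ Lewis
weights of the vectors $b_e/s_e$. For grid points of $K(F)$ all weights
can be computed to within $N^{-3}$ in $k^{O(1)}$ time per term. For
(\ref{eq:lewis}) see \cite{cohen,fazel}; for (\ref{eq:near}) bisection
suffices.

We use the functions
\[
g(\rho)=\frac{1-(1+\rho)^{-p}}p,\qquad
h(\rho)=\rho-\ln(1+\rho)\ \ge\ \tfrac14\min\{\rho^2,|\rho|\}
\qquad(\rho>-1).
\]

\begin{lemma}\label{lem:terms}
Let $\psi$ be a term with weights $w$ at $s$. Let $s'$ be positive and put
$\rho_e=s'_e/s_e-1$. Then
\begin{equation}\label{eq:sandwich}
\psi(s)-\sum_ew_e\ln(1+\rho_e)\ \le\ \psi(s')\ \le\
\psi(s)-\sum_ew_e\,g(\rho_e).
\end{equation}
The weights sum to at most $2k$ in (\ref{eq:lewis}), and to at most $1$ in
(\ref{eq:near}), with equality in the latter if $r<n+1$. For the term
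(\ref{eq:lewis}), if $s=s(y)$, $s'=s(y')$ and
$\sum_ew_e\min\{\rho_e^2,1\}<1/8$, then $|\rho_e|\le1$ for all $e\in H$.
\end{lemma}
\begin{proof}
For the upper bound, evaluate the objective for $s'$ at the minimizer for
$s$. In (\ref{eq:near}) use also $\ln(1+v)\le v$.

The objective in (\ref{eq:near}) is jointly convex in $\ln r$ and the
$\ln s_e$. Its partial derivatives are $\sum_ew_e-1$ and $-w_e$. At the
minimizer the first of these is zero, or else it is negative and $r=n+1$.
This proves the claim on the weights, and the tangent plane gives the
lower bound.

For (\ref{eq:lewis}), let $\hat b_e$ be the unit vector in the direction
of $A^{1/2}b_e$. Stationarity of $A$ says that
$\sum_ew_e\hat b_e\hat b_e^\top$ is the identity. Hence $w_e\le1$ and
$\sum_ew_e\le2k$. Write any other operator as $A^{1/2}BA^{1/2}$. Since
$\exp(v)\ge1+v$, its objective for $s'$ is at least
\[
\psi(s)-\sum_ew_e\ln(1+\rho_e)
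+\frac12\Bigl(\sum_ew_e\ln(\hat b_e^\top B\hat b_e)-\ln\det B\Bigr).
\]
The last bracket is nonnegative, because
$\ln(\hat b_e^\top B\hat b_e)\ge\hat b_e^\top(\ln B)\hat b_e$ by
concavity.

Finally, project $y'-y$ onto the span of the $b_e$ and apply $A^{-1/2}$.
The resulting vector $v$ satisfies $\rho_e=w_e^{1/p}\,\hat b_e^\top v$, so
$\bar\rho:=\max_e|\rho_e|\le\|v\|$. Discarding the at most $k^2$ edges
with $w_e<2^{-p}$, we get
\[
\sum_ew_e\rho_e^2\ \ge\ \tfrac14(1-k^22^{-p})\|v\|^2\ \ge\ \bar\rho^2/8 .
\]
If $\bar\rho>1$, the left side is at most
$\bar\rho^2\sum_ew_e\min\{\rho_e^2,1\}$, a contradiction.
\end{proof}

The \emph{barrier} $\Psi(y)$ is the sum of all terms of all $R[L_i]$ at
$s(y)$, divided by $T$. Let $W(y)$ be the concatenation of their weight
vectors, divided by $T$. An index $j$ of $W$ thus names a term and an edge
of that term, and $s_j$ denotes the length of this edge. We have
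$\sum_jW_j\le M$, and (\ref{eq:sandwich}) holds for $\Psi$ with weights
$W$. Any two lengths of an edge of $E_0$ on $K(F)$ have ratio at most
$4n^2+1$, and
\begin{equation}\label{eq:range}
\ln(4n^2+1)\le2p-1 .
\end{equation}

Let $c$ be a continuous convex function, $t>0$ and $\Phi=tc+\Psi$. Let
$y^*$ minimize $\Phi$ on $K(F)$, and put $\gap(y)=\Phi(y)-\Phi(y^*)$. The
\emph{model} of $\Phi$ at $y$ is
\[
\Phi_y(y')=tc(y')+\Psi(y)-\sum_jW_j(y)\,
g\bigl(s_j(y')/s_j(y)-1\bigr).
\]
By (\ref{eq:sandwich}), $\Phi_y\ge\Phi$, with equality at $y$.

\begin{lemma}\label{lem:path}
Let $y\in K(F)$ and $\gamma=\gap(y)$.
\begin{itemize}
\item[$(i)$] If $t$ is multiplied by $1\pm\eta$, the gap of $y$ becomes at
most $3\gamma/2+4M\eta^2$.
\item[$(ii)$] $\|W(y)-W(y^*)\|_1\le\gamma/\eta+p\eta M$.
\item[$(iii)$] With $\rho_j=s_j(y^*)/s_j(y)-1$,
\[
\Phi_y(y+\theta(y^*-y))\le\Phi(y)-\theta\gamma,\qquad
\sum_jW_j(y)\min\{\rho_j^2,1\}\le8\gamma/\theta .
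\]
\end{itemize}
\end{lemma}
\begin{proof}
Write $W=W(y)$ and $W^*=W(y^*)$. For $y'\in K(F)$ let
$\xi(y')=t(c(y')-c(y^*))$. The model $\Phi_{y^*}$ is minimized on $K(F)$
at $y^*$. Differentiating it towards $y'$, and using the convexity of $c$,
gives
\begin{equation}\label{eq:first}
\xi(y')\ \ge\ \sum_jW^*_j\bigl(s_j(y')/s_j(y^*)-1\bigr)\ >\ -M .
\end{equation}

$(i)$ By (\ref{eq:sandwich}), Jensen's inequality and (\ref{eq:first}), we
have $\gap(y')\ge M\,h(\xi(y')/M)$. Since $\eta\le1/8$, the bound on $h$
gives $\eta|\rho|\le h(\rho)/2+2\eta^2$. Thus
$\eta|\xi(y')|\le\gap(y')/2+2M\eta^2$. After the change of $t$, the
objective at $y$ exceeds that at $y'$ by at most
\[
\gamma-\gap(y')+\eta|\xi(y)|+\eta|\xi(y')|\le3\gamma/2+4M\eta^2 .
\]

$(ii)$ Let $\sigma_j=\eta\,\mathrm{sign}(W^*_j-W_j)$, and evaluate each
term at the lengths $s_j(y)\exp(-\sigma_j)$. Bound the result from below
by (\ref{eq:sandwich}) at $y^*$, and from above by (\ref{eq:sandwich}) at
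$y$. As $p\eta\le1$, we obtain
\[
\Psi(y^*)-\sum_jW^*_j\ln\frac{s_j(y)}{s_j(y^*)}+\sum_jW^*_j\sigma_j
\ \le\ \Psi(y)+\sum_jW_j\sigma_j+p\eta^2M .
\]
The sum with the logarithms is at most $\xi(y)$ by (\ref{eq:first}).
Hence $\eta\|W^*-W\|_1\le\gamma+p\eta^2M$.

$(iii)$ We claim that for $-1<\rho\le4n^2$,
\begin{equation}\label{eq:scalar}
g(\theta\rho)\ge\theta\ln(1+\rho)+\tfrac\theta8\min\{\rho^2,1\}.
\end{equation}
For $v\ge-1/(4p)$ we have $g''(v)\ge-2p$, so $g(v)\ge v-pv^2$. If
$\rho\le1/(8p\theta)$, this gives
$g(\theta\rho)-\theta\ln(1+\rho)\ge\theta(h(\rho)-p\theta\rho^2)
\ge\frac\theta8\min\{\rho^2,|\rho|\}$.
Otherwise $g(\theta\rho)\ge7/(64p)\ge2p\theta$, and (\ref{eq:range})
completes the proof of the claim.

By (\ref{eq:scalar}), the convexity of $c$ and the lower bound in
(\ref{eq:sandwich}),
\[
\Phi_y(y+\theta(y^*-y))\le\Phi(y)-\theta\gamma
-\tfrac\theta8\sum_jW_j\min\{\rho_j^2,1\}.
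\]
The left side is at least $\Phi(y^*)=\Phi(y)-\gamma$, and both statements
follow.
\end{proof}

\subsection{From detours to covered edges}\label{ssc:cover}
A \emph{detour} for an edge $e$ of $R[L]$ is a walk in $R[L]-e$ between
the ends of $e$, of length at most $ps_e$. An edge without a detour is
\emph{exposed}. An edge of $R[L_i]$ is \emph{near} if it has weight at
least $1/(2\kappa)$ in the term (\ref{eq:near}) of one of its ends.

\begin{lemma}\label{lem:exposed}
At any $y\in K(F)$, only $O(pk/\kappa)$ edges of $R[L_i]$ are exposed and
not near.
\end{lemma}
\begin{proof}
Let $e$ not be near, and let $u$ be an end of $e$. In the term of $u$ we
have $r<s_e<n+1$, so the weights sum to $1$. Each weight is at most
$1/\kappa$, and the edges longer than $2s_e$ have total weight at most
$k2^{-p}/\kappa\le1/\kappa$. So $u$ has at least $\kappa-2$ other edges of
length at most $2s_e$.

The lengths fall into $O(p)$ classes $[\sigma,2\sigma)$. Let $Z$ be the
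set of edges in one class that are exposed and not near. Colour each edge
of $R[L_i]$ red or blue at random, and mark each vertex with probability
$1/\kappa$. Call $e\in Z$ \emph{active} if it is red and each of its ends
has a blue edge of length below $4\sigma$ to a marked vertex. The graph is
bipartite, so the three events are independent, and $e$ is active with
probability $\Omega(1)$.

Choose such a path of three edges for each active edge. These paths form
the edges of a multigraph on the marked vertices. Suppose it has more than
twice as many edges as vertices. Then it has a subgraph of minimum degree
at least $3$, and hence a cycle with $O(\log k)$ edges. The cycle expands
to a closed walk in $R[L_i]$ that uses each of its red edges once.
Deleting one red edge leaves a walk between its ends of length
$O(\sigma\log k)\le p\sigma$. This is a detour, a contradiction.

So the number of active edges is always at most twice the number of marked
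vertices. Taking expectations gives $|Z|=O(k/\kappa)$.
\end{proof}

A sample $L$ \emph{covers} $e=(x,a)\in E$ at $y$ if $R$ contains a walk
from $x$ to $a$ that has at least three edges, has all its inner vertices
in $L$, and has length at most $ps_e(y)$.

A \emph{trajectory} $\tau$ is a sequence of at most $k/p$ grid points of
$[0,n]^{X\cup V}$, at each of which all edges of $E$ have nonnegative
length. Let $I(L,\tau)$ be the number of edges of $R[L]$ that are exposed
at some point of $\tau$, divided by $k^2$. Let $J(L,\tau)$ be the number
of edges of $E$ that $L$ fails to cover at some point of $\tau$, divided
by $nd$.

\begin{lemma}\label{lem:transfer}
With probability $1-o(1)$, every trajectory $\tau$ satisfies
\[
\frac1T\sum_iJ(L_i,\tau)\ \le\ \frac2q\cdot\frac1T\sum_iI(L_i,\tau)
+\frac4{qk}.
\]
\end{lemma}
\begin{proof}
There are $\exp(O(kN))$ trajectories. The set $Z\subseteq E$ counted by
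$J(L,\tau)$ is determined by $\tau$, by $L$, and by the edges of $R$ that
meet $L$. So $Z$ belongs to a family of $\exp(O(kN))$ sets that does not
depend on $R$. A fixed set $Z$ with $|Z|\ge nd/k$ has $|Z\cap R|<q|Z|/2$
with probability at most $\exp(-qnd/(8k))$. Since $nd\ge N^{5/4}/2$, with
probability $1-o(1)$ all $L$ and $\tau$ satisfy
\[
J(L,\tau)\le\frac2q\cdot\frac{|Z\cap R|}{nd}+\frac1k .
\]

Fix such an $R$, and a trajectory $\tau$. Draw a sample $L$ and a pair
$(x,a)\in X\times V$ uniformly and independently. Form $L'$ from $x$, $a$,
and $k-1$ random variables and $k-1$ random values of $L\setminus\{x,a\}$.
Then $L'$ is a uniform sample, and $(x,a)$ is uniform among its $k^2$
pairs. If $(x,a)\in R$ has a detour in $R[L']$, it has one that is a path,
and this path shows that $L$ covers $(x,a)$. Therefore
$\mathbb E_L|Z\cap R|/(nd)\le\mathbb E_L\,I(L,\tau)$.

Both $I$ and $J$ lie in $[0,1]$. By Hoeffding's inequality, their averages
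over $L_1,\dots,L_T$ are within $1/k$ of their expectations, except with
probability $4\exp(-2Nk^2)$. A union bound over $\tau$ finishes the proof.
\end{proof}

\section{Minimizing the Violation}\label{sc:min}

\subsection{Finding the uncovered edges}\label{ssc:find}
We cannot afford to scan $E$ in every round. Instead we follow an idea of
Larsen and Williams \cite{larsen}, and use matrix multiplication to list
only those pairs that have not been inspected before. Here the listing
must take constant time per pair.

We need Coppersmith's theorem \cite{copper}, in the form explained in
\cite{williams}: over a field, a $b\times b^{0.1}$ matrix and a
$b^{0.1}\times b$ matrix can be multiplied in $b^2\log^{O(1)}b$
operations. The use of sparse recovery below is in the spirit of
\cite{iwen}.

\begin{lemma}\label{lem:list}
Let $A$ and $B$ be matrices over $\mathbb F_2$ of sizes $n\times r$ and
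$r\times d$, where $r=2^{O(\log^3k)}$. If $AB$ has $Z$ nonzero entries,
they can be listed in expected time $O(Z+nd/k)$, with error probability at
most $1/N$.
\end{lemma}
\begin{proof}
Note that $\log r=(\log\log N)^{O(1)}$, and that $N^{1+o(1)}=O(nd/k)$.
Evaluate $kp^2$ random entries in each row $x$ of $AB$. Except with
probability $N^{-\omega(1)}$, this yields a power of two
$\mu_x\in[1/(2k),1]$ that is at least the density of the row, and at most
a constant times the sum of this density and $1/k$.

Let $\nu=8\lceil\sqrt p\,\rceil$. Permute the columns at random, and cut
row $x$ into \emph{segments} of length $l=\nu/(8\mu_x)$, padding the last
with zeros. There are $O((Z+nd/k)/\nu)$ segments, so we may spend $O(\nu)$
time on each. A segment has $\nu$ or more ones with probability at most
$\binom l\nu\mu_x^\nu\le2^{-\nu}$.

We handle the rows with the same $l$ together. There are $O(\log k)$ such
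groups. Choose a uniformly random linear map from $\mathbb F_2^l$ to
$\mathbb F_2^{5p}$, and call the image of a vector its \emph{fingerprint}.
Compute the fingerprints of all segments of all rows of $B$, in
$N^{1+o(1)}$ time. Store each bit in a field of $\lceil\log_2(r+1)\rceil$
bits, so that a fingerprint fills $O(\log r)$ words of
$\lfloor\log_2N\rfloor$ bits.

Now multiply the rows of $A$ in the group by this matrix of words, over
the integers. No field overflows, and the lowest bits of the fields form
the fingerprints of the segments of $AB$. The product can be computed
modulo a prime between $N$ and $2N$, using Coppersmith's algorithm on
output blocks of side $b=r^{10}$. This takes $(\log\log N)^{O(1)}=O(\nu)$
time per segment, plus $N^{1+o(1)}$ for incomplete blocks.

There are at most $(l+1)^\nu=N^{o(1)}$ vectors with fewer than $\nu$ ones.
Store their supports in a hash table, indexed by fingerprint, and look up
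each segment. The probability of any false match is at most $N^{-3+o(1)}$.
A segment that is not found is evaluated directly in $O(lr)$ time. This
adds $O(2^{-\nu}lr)=o(1)$ expected time per segment.
\end{proof}

A \emph{query} consists of a grid point $y\in K(E)$ and $4p$ samples. It
\emph{requests} the edges of $E$ that none of these samples covers at $y$.

\begin{lemma}\label{lem:query}
Up to $k$ queries can be processed online, in expected total time $O(nd)$
and with error probability $o(1)$, so that each requested edge is reported
no later than the first query that requests it. The expected number of
other edges reported is $O(nd/k)$.
\end{lemma}
\begin{proof}
Build the adjacency matrices of $E$ and $R$. Fix a sample $L$ of a query
and a variable $x'\in L$. Let $f(x)$ be $py_x$ plus the least length of a
walk in $R$ from $x$ to $x'$ that has at least two edges and stays in $L$
after its first vertex ($+\infty$ if there is none). Let
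$f'(a)=p(y_a+\beta)-s_{(x',a)}(y)$ if $(x',a)\in R$, and $f'(a)=-\infty$
otherwise. Then $L$ covers $(x,a)$ if and only if $f(x)\le f'(a)$ for some
$x'$. A query thus consists of at most $k^2$ comparisons, whose functions
are computed in $Nk^{O(1)}$ time.

For one comparison, sort $X$ by $f$ and cut it into $k^4$ nearly equal
groups. Let $S(x,a)=1$ if $f'(a)$ is at least the maximum of $f$ on the
group of $x$, and let $S(x,a)=0$ otherwise. The matrix $S$ has rank at
most $k^4$, and $S(x,a)=1$ implies $f(x)\le f'(a)$. For each $a$ the
converse fails in at most one group, so it fails for at most $2nd/k^4$
pairs.

For matrices $S_1,S_2,\dots$ over $\mathbb F_2$ we use Razborov's
entrywise product \cite{razborov}
\[
\mathrm{nor}(S_1,S_2,\dots)=\prod_{i=1}^{\lceil2\log_2k\rceil}
\Bigl(1+\sum_j\omega_{ij}S_j\Bigr),
\]
with fresh random bits $\omega_{ij}$. An entry is $1$ if all $S_j$ vanish
there. Otherwise it is $1$ with probability at most $k^{-2}$. Let $P_i$ be
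the nor of the matrices of query $i$. It equals $1$ on all requested
edges, and on $O(nd/k^2)$ other edges in expectation.

To process query $i$, list the ones of the entrywise product of $P_i$ and
$\mathrm{nor}(P_1,\dots,P_{i-1})$, and report those that are edges. Every
one of $P_i$ that occurs in no earlier $P_j$ is listed. At most $nd/k^2$
further pairs are listed in expectation, all of them ones of $P_i$. So the
lists have expected total size $O(nd)$.

The inner dimensions of factorizations add under sums and multiply under
entrywise products. Hence $P_i$ has a factorization of inner dimension
$2^{O(\log^2k)}$, and the listed matrix has one of inner dimension
$2^{O(\log^3k)}$. It is found in $N^{1+o(1)}$ time by expanding the
products. Now apply Lemma~\ref{lem:list}.
\end{proof}

\subsection{Dense domains}\label{ssc:dense}
Algorithm~\ref{alg:dense} passes through a \emph{schedule} of objectives
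$\Phi=tc+\Psi$. At first $c(y)=\sum_vy_v$, and $t$ starts at $4nM$ and is
multiplied by $1-\eta$ until $t\le N^{-5}$. After that $c=c_1$, and $t$
starts at $N^{-5}$ and is multiplied by $1+\eta$ until $t\ge5pM$. There
are $O(p/\eta)$ objectives. The total number of rounds is therefore
\[
Q=O(p^4/\eta)=O(p^6\sqrt k),
\]
and $4pQ\le k$.

\begin{algorithm}[t]
\caption{Optimal assignment when $n,d\ge N^{1/4}$}\label{alg:dense}
\begin{algorithmic}
\STATE draw $R$ and $L_1,\dots,L_T$
\STATE set $y={\bf0}$, and let $F$ consist of one edge at each variable
\FOR{each objective $\Phi$ of the schedule}
  \FOR{$p/\theta$ rounds}
    \STATE make $4p$ queries at $y$, each with $4p$ samples drawn from
    $L_1,\dots,L_T$
    \STATE add the reported edges to $F$
    \STATE draw $32p^2$ samples from $L_1,\dots,L_T$, the \emph{hubs}
    \STATE replace $y$ by a grid point $y'\in\Lambda$ that satisfies
    (\ref{eq:step})
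  \ENDFOR
\ENDFOR
\STATE return an assignment attaining $\opt(F\cup R)$
\end{algorithmic}
\end{algorithm}

All draws are uniform and independent. In a round, let $\theta_e$ be
$\theta s_e(y)$ rounded up to the grid. The region $\Lambda$ consists of
the points $y'\in K(F)$ such that
\begin{itemize}
\item[$(a)$] $s_e(y')\ge s_e(y)-\theta_e$ for $e\in E_0$, and for each
$e\in R$ with an end in a hub;
\item[$(b)$] $s_e(y')\le s_e(y)+\theta_e$ for each $e\in R$ with both ends
in the same hub.
\end{itemize}
It is convex and contains $y$. The new point has to satisfy
\begin{equation}\label{eq:step}
\Phi_y(y')\le\tfrac12\Phi(y)+\tfrac12\min_\Lambda\Phi_y+O(1/N).
\end{equation}

\begin{lemma}\label{lem:step}
Given a grid point $y\in K(E)$, such a point $y'$ can be found in expected
time $\Ot(|F|)+Nk^{O(1)}$.
\end{lemma}
\begin{proof}
The function $\Phi_y(y')-\Phi(y)$ is a sum of $Nk^{O(1)}$ convex
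functions. Each depends on the change of one price or of one price
difference, and vanishes at zero. On $\Lambda$ the arguments of $g$ are at
least $-2\theta$, so $|g|\le1$ and $0<g'\le2$ there. Hence using
approximate weights causes a total error $O(1/N)$. The Lipschitz constants
of the summands add up to $O(pMnN)$, so interpolating them between grid
points also causes an error $O(1/N)$.

Apply Lemma~\ref{lem:pieces} with $\delta=1$, taking the grid step as the
unit. Round the slopes to multiples of $N^{-4}$, keeping them monotone.
This causes a further error $O(1/N)$. After scaling, all data are integers
bounded by $N^{O(1)}$, with an exponent independent of $C$. So
Theorem~\ref{thm:wice} gives, in the stated time, a grid point that
minimizes the resulting function over all of $\Lambda$. Comparing it with
the midpoint of $y$ and a minimizer of $\Phi_y$ on $\Lambda$ proves
(\ref{eq:step}).
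\end{proof}

\begin{theorem}\label{thm:dense}
Let $n,d\ge N^{1/4}$. For a suitable constant $C$,
Algorithm~\ref{alg:dense} returns an optimal assignment within $O(nd)$
time with probability at least $1/2$.
\end{theorem}
\begin{proof}
We exclude a number of events of total probability $o(1)$, beginning with
the failures in Lemmas~\ref{lem:transfer} and~\ref{lem:query}. For the
analysis, the run is stopped if one of them occurs.

\emph{The prices stay in $K(E)$.} This holds for $y={\bf0}$. Consider a
round that starts in $K(E)$, and let $\pi_e$ be the fraction of
$L_1,\dots,L_T$ that cover $e$ at $y$. If $\pi_e\le1/(8p)$, each query
requests $e$ with probability at least $1/2$. So $e$ enters $F$, except
with probability $2^{-4p}\le N^{-4}$. If $\pi_e>1/(8p)$, some hub covers
$e$, except with probability $\exp(-4p)$. We may thus assume that each
edge $e=(x,a)$ outside $F$ is covered by a hub.

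Take a covering walk $x,a',\dots,x',a$ whose inner part is a path, and let
$v=y'-y$. By $(a)$, the differences $v_x-v_{a'}$ and $v_{x'}-v_a$ are at
most the numbers $\theta_f$ of the first and the last edge $f$. By $(a)$
and $(b)$, $v$ changes by at most $\theta_f$ across each inner edge $f$.
The walk has at most $2k+1$ edges, and its inner edges have length at
least $\beta$. So the $\theta_f$ add up to at most $2\theta$ times its
length. Hence $v_x-v_a\le2\theta ps_e(y)\le s_e(y)$, that is,
$s_e(y')\ge0$.

\emph{The gap stays below $\Gamma$.} We measure the gap on $K(F\cup R)$.
Enlarging $F$ cannot increase it. For the first objective, $y={\bf0}$ has
gap zero, because (\ref{eq:sandwich}) gives
$\Psi(y')\ge\Psi({\bf0})-(M/\beta)\sum_vy'_v$. We show by induction that
the gap is at most $\Gamma/4$ when the rounds for an objective end. If so,
the next objective starts with gap at most $5\Gamma/8$. This follows from
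Lemma~\ref{lem:path}$(i)$, except at the switch to $c_1$, where the
objective changes by only $O(N^{-2})$.

By (\ref{eq:step}), no round increases the gap by more than $O(1/N)$. So
the gap $\gamma$ remains below $\Gamma$ during the rounds for this
objective. Consider a round after $F$ has been enlarged, and fix a
minimizer $y^*$. The hubs are drawn afterwards. By
Lemma~\ref{lem:path}$(iii)$ and Markov's inequality, a hub violates the
last hypothesis of Lemma~\ref{lem:terms}, for the pair $y,y^*$, with
probability at most $64\Gamma/\theta=1/(64p^2)$. So with probability at
least $1/2$, whatever the past, $s_e(y^*)\le2s_e(y)$ for all edges of $R$
inside all hubs. Call such a round \emph{good}.

In a good round the point $y+\theta(y^*-y)$ satisfies $(b)$. It satisfies
$(a)$ because $s_e(y^*)\ge0$ on $R$, and it lies in $K(F)$ by convexity.
By Lemma~\ref{lem:path}$(iii)$ and (\ref{eq:step}), the new gap is at most
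$(1-\theta/2)\gamma+O(1/N)$. At least $4/\theta$ of the $p/\theta$ rounds
are good, except with probability $\exp(-\Omega(p^3))$. The gap then ends
below $\exp(-2)\Gamma+O(p^3/N)\le\Gamma/4$.

\emph{The result is optimal.} By Lemma~\ref{lem:dual} there is a point
$y^\circ\in K(F\cup R)$ with $-c_1(y^\circ)=\opt(F\cup R)$. By
(\ref{eq:sandwich}) and (\ref{eq:range}), $\Psi$ varies by at most $2pM$.
So the final prices satisfy $c_1(y)-c_1(y^\circ)\le(\Gamma+2pM)/t<1/2$.
Since $y\in K(E)$, Lemma~\ref{lem:dual} also gives
$-c_1(y)\le\opt(E)+1/4$. Thus $\opt(F\cup R)<\opt(E)+1$, and the two
integers are equal.

\emph{The set $F$ stays small.} Let $\tau$ be the trajectory of the points
at which the rounds start. In each round both $y$ and $y'$ have gap at
most $\Gamma$. So $\|W(y')-W(y)\|_1=O(p\eta M)$ by
Lemma~\ref{lem:path}$(ii)$, and
\[
\sum_j\max_{y\in\tau}W_j(y)\le M+O(Qp\eta M)=\Ot(k).
\]
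It follows that, on average over $i$, only $\Ot(\kappa k)$ edges of
$R[L_i]$ are ever near. By Lemma~\ref{lem:exposed}, only $O(Qpk/\kappa)$
other edges are ever exposed. Both bounds are $\Ot(k^{5/4})$. So the
average of $I(L_i,\tau)$ is $\Ot(k^{-3/4})$, and by
Lemma~\ref{lem:transfer} the average of $J(L_i,\tau)$ is $\Ot(k^{-5/8})$.

A query requests a given edge with $\pi_e\ge1/2$ with probability at most
$N^{-4}$, and we assume that this never happens. Then every requested edge
is counted in $J(L_i,\tau)$ for at least half of the indices $i$. With
Lemma~\ref{lem:query}, the expected final size of $F$ is
$\Ot(nd\,k^{-5/8})$.

\emph{Time.} Drawing $R$ and processing the queries takes $O(nd)$ expected
time. By Lemma~\ref{lem:step}, the rest of the rounds and the final flow
computation take expected time
\[
Q\cdot\Ot(nd\,k^{-5/8})+\Ot(qnd)+Nk^{O(1)}=\Ot(nd/p^C)+Nk^{O(1)} .
\]
The exponent hidden by $\Ot$ does not depend on $C$. Choosing $C$ at least
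as large makes the total $O(nd)$. Markov's inequality completes the proof.
\end{proof}

\subsection{Few values}\label{ssc:few}
Our second algorithm improves an assignment in a constant number of passes
over the domains. Fix $0<\varepsilon\le1$, and put
$\delta=1/\lceil N^{\varepsilon/24}\rceil$ and $B=\delta^{-5}$.

Let $Y$ be a set of variables, each with a capacity, which is $1$ unless
stated otherwise. Let $P(Y)\subseteq\mathbb R^V_{\ge0}$ be the set of load
vectors that arise when each variable spreads at most its capacity over
its domain. For $S\subseteq V$, let $r_Y(S)$ be the total capacity of the
variables whose domain meets $S$. By the max-flow min-cut theorem,
\begin{equation}\label{eq:hall}
P(Y)=\{f\ge{\bf0}\mid f(S)\le r_Y(S)\text{ for all }S\subseteq V\}.
\end{equation}
Disjoint union of sets of variables corresponds to addition of the
functions $r_Y$, and to Minkowski addition of the sets $P(Y)$.

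A vector in $P(Y)$ can almost be realized in linear time, by an
exponential potential of the kind used in online allocation \cite{devanur}.

\begin{lemma}\label{lem:greedy}
Let $U$ be a set of variables of capacity $1$, and let $u\in P(U)$ be
given. In time $O(\sum_{x\in U}|D_x|)+\Ot(d)$ we can give each variable at
most one value of its domain, so that with probability $1-N^{-\omega(1)}$
each value $b$ with $u(b)\ge\delta B$ is given to at least
$(1-O(\delta))u(b)$ variables.
\end{lemma}
\begin{proof}
Ignore the other values, and assume that some value remains, so that
$|U|\ge\delta B$. Let $c(b)$ count the variables that have received $b$.
Put $\lambda=\delta^{-2}$, $\phi_b=\exp(-\lambda c(b)/u(b))$ and
$\phi=\sum_b\phi_b$. Take the variables in random order. Give each a value
$b$ of its domain, if it has one, that maximizes $\phi_b/u(b)$ up to a
factor $1-\delta$. This needs constant time per domain element, since the
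logarithms of these scores can be updated by fixed-point additions. As
$\lambda/u(b)\le\delta$, the choice of $b$ lowers $\phi$ by at least
$(1-\delta)\lambda\phi_b/u(b)$.

Fix a fractional assignment that realizes $u$. Call a step \emph{regular}
if the set $U'$ of variables not yet treated sends at least
$(1-\delta)u(b)|U'|/|U|$ to every $b$ in this assignment. Chernoff's bound
holds for sampling without replacement \cite{hoeffding}. So each step with
$|U'|\ge\delta|U|$ is regular, except with probability
$d\exp(-\delta^4B/2)$.

In a regular step the next variable is uniform in $U'$, and its best score
is at least its average score under the fractional assignment. Hence
$\phi$ drops in expectation by at least $(1-O(\delta))\lambda\phi/|U|$.
Set $\phi$ to zero if one of the first $\lfloor(1-\delta)|U|\rfloor$ steps
is not regular. After these steps its expectation is at most
$d\exp(-(1-O(\delta))\lambda)$. By Markov's inequality,
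$\phi\le\exp(-(1-O(\delta))\lambda)$ except with probability
$d\exp(-\delta\lambda)$. Since $\phi_b\le\phi$, the claim follows.
\end{proof}

Given an assignment, let $X_a$ be the set of variables with value $a$. A
\emph{move} is a family $f=(f_a)_{a\in V}$ of vectors in
$\mathbb R^V_{\ge0}$, where $f_a(b)$ is an amount of load sent from $a$ to
$b$. For each value $a$, extend the function
$j\mapsto\binom{\ell_a+j}2-\binom{\ell_a}2$ linearly between the integers
in $[-n/\delta,n/\delta]$, and apply Lemma~\ref{lem:pieces} to it. The
\emph{gain} of a move is minus the sum of these interpolants, evaluated at
the changes of load.

The gain is concave and vanishes at zero. So dividing a move by a number
$\alpha\ge1$ retains at least a fraction $1/\alpha$ of its gain. If the
violation is $\opt(E)+G$, then by Lemma~\ref{lem:pieces} some move with
all $f_a\in P(X_a)$ has gain at least $G/(1+\delta)$. Conversely, carrying
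out an integer move lowers the violation by at least its gain.

Maximizing the gain subject to $f_a\in P(Y_a)$ is a minimum-cost
circulation problem. There is an arc from $a$ to each $x\in Y_a$, with the
capacity of $x$, and an arc from $x$ to each value in $D_x$. The pieces of
the interpolants, whose slopes are half-integers, give arcs between the
values and a root. Algorithm~\ref{alg:few} solves two such problems. In
the second, $[{\bf0},c_a]$ denotes a box, which is represented by an arc
of capacity $c_a(b)$ from $a$ to each $b$.

\begin{algorithm}[t]
\caption{One pass for few values}\label{alg:few}
\begin{algorithmic}
\FOR{$a\in V$}
  \STATE scan $X_a$, and \emph{reserve} $x$ for one value $b\in D_x$
  whenever there is such a $b$ with fewer than $B$ variables of $X_a$
  reserved for it
  \STATE let $Z_a$ be the set of reserved variables, and
  $U_a=X_a\setminus Z_a$
  \STATE put each $x\in U_a$ into $\hat U_a$ with probability $\delta$,
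  with capacity $1/\delta$
\ENDFOR
\STATE find a move of maximum gain with $f_a=z_a+\hat u_a$,
$z_a\in P(Z_a)$, $\hat u_a\in P(\hat U_a)$
\FOR{$a\in V$}
  \STATE set $u_a(b)=\max\{0,\hat u_a(b)-\delta B\}/(1+\delta)$ for all $b$
  \STATE apply Lemma~\ref{lem:greedy} to $U_a$ and $u_a$, and let $c_a(b)$
  count the variables given $b$
\ENDFOR
\STATE find an integer move of maximum gain with
$f_a\in P(Z_a)+[{\bf0},c_a]$, and carry it out
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:few}
Start from any assignment and run $\lceil72/\varepsilon\rceil$ passes of
Algorithm~\ref{alg:few}. With probability at least $1/2$, this gives an
optimal assignment within $O(m+d^2\Delta N^{\varepsilon/4})$ time.
\end{theorem}
\begin{proof}
Let $S_a$ be the set of values for which $B$ variables of $X_a$ are
reserved. Then $B{\bf1}_{S_a}\in P(Z_a)$, and the domains of the variables
in $U_a$ lie in $S_a$. For a nonempty $S\subseteq S_a$, Chernoff's bound
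gives
\begin{equation}\label{eq:rank}
|r_{\hat U_a}(S)-r_{U_a}(S)|\le\delta\,r_{U_a}(S)+\delta B|S|,
\end{equation}
except with probability $2\exp(-\delta^3B|S|/3)$. There are at most $d^j$
sets of size $j$. So with probability $1-o(1)$, (\ref{eq:rank}) holds for
all $a$ and $S$.

By (\ref{eq:rank}) we have
$(1-\delta)r_{U_a}\le r_{\hat U_a}+\delta r_{Z_a}$. With (\ref{eq:hall})
this gives
\[
P(X_a)\subseteq(1+O(\delta))\bigl(P(Z_a)+P(\hat U_a)\bigr).
\]
Hence the first move has gain at least $(1-O(\delta))G$.

For $S$ in the support of $u_a$, the other half of (\ref{eq:rank}) gives
$u_a(S)\le r_{U_a}(S)$. So $u_a\in P(U_a)$, and Lemma~\ref{lem:greedy}
applies. It yields
$\hat u_a\le(1+O(\delta))c_a+3\delta B{\bf1}_{S_a}$. Since
$B{\bf1}_{S_a}\in P(Z_a)$, the first move divided by $1+O(\delta)$ is
feasible for the second problem. So the second move also has gain at least
$(1-O(\delta))G$. It can be carried out, because each variable of $U_a$ is
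counted in at most one $c_a(b)$.

A pass therefore multiplies $G$ by $O(\delta)$. Initially $G\le N^2$, so
at the end $G<1$, and the assignment is optimal.

At most $d^2B$ variables are reserved. Thus both networks have expected
size $\Ot(\delta m+d^2B\Delta)$, and the remaining work in a pass is
$O(m)+\Ot(d^2)$. By Theorem~\ref{thm:wice}, a pass takes expected time
$O(m+d^2\Delta N^{\varepsilon/4})$. Markov's inequality completes the
proof.
\end{proof}

\section{The Filtering Algorithm}\label{sc:filter}
Once an optimal assignment is known, we filter by the method of van Hoeve.
We state the criterion in terms of loads.\footnote{The path cost formula
in the proof of \cite[Theorem 6]{hoeve} looks only at the strongly
connected components at the two ends of the path. The extrema must range
over all components reachable from its start, or reaching its end, as
$\lo$ and $\hi$ do. The time bound is unaffected.}

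\begin{lemma}\label{lem:force}
Let an optimal assignment give $x$ the value $b$, and let $a\in D_x$. The
least violation subject to $x=a$ is $\opt(E)$ if $a$ and $b$ lie in the
same strongly connected component. Otherwise it is
$\opt(E)+\lo(a)-\hi(b)+1$.
\end{lemma}
\begin{proof}
Let $a\ne b$. By \cite[Theorem 5]{hoeve}, the increase is the least cost
of a path from $a$ to $x$ in the residual network of the optimal flow.
Such a path enters $x$ from $b$, and only its arcs at the sink have a
cost. There is an arc from $b$ to $a$ in the graph on $V$, so $a$ reaches
$b$ exactly if they lie in the same component. In that case there is a
path of cost zero.

Otherwise the path goes from $a$ to some value $a'$, through the sink to
some value $b'$, and on to $b$. Its least cost is
$\ell_{a'}-(\ell_{b'}-1)$. Every $a'$ reachable from $a$ can occur, since
it lies in the domain of a variable not assigned to it and so has an
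unused arc to the sink. Every $b'$ that reaches $b$ can occur, since it
has positive load. The two parts of the path are disjoint, because $a$
does not reach $b$.
\end{proof}

\begin{algorithm}[t]
\caption{Hyper-arc consistency}\label{alg:hac}
\begin{algorithmic}
\STATE compute an optimal assignment
\IF{$\opt(E)>\max D_z$}
  \STATE report that there is no solution, and stop
\ENDIF
\STATE delete the elements of $D_z$ below $\opt(E)$
\STATE compute the strongly connected components, $\lo$ and $\hi$
\STATE delete $a$ from $D_x$ whenever the violation in
Lemma~\ref{lem:force} exceeds $\max D_z$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $\varepsilon>0$. On a randomized word RAM, the constraint
$\textup{\softad}(x_1,\dots,x_n,z)$ can be made hyper-arc consistent,
without error, in expected time
\[
O\bigl(\min\{nd,\ m+d^{2+\varepsilon}\Delta\}\bigr).
\]
\end{theorem}
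\begin{proof}
By Lemma~\ref{lem:force}, Algorithm~\ref{alg:hac} deletes exactly the
elements that no solution uses. The components are found in $O(m)$ time.
The functions $\lo$ and $\hi$ are then found by two sweeps over the
components in topological order. So filtering takes $O(m)$ time, and so
does the optimality test of Lemma~\ref{lem:dual}. We can therefore stop
the algorithms of Theorems~\ref{thm:dense} and~\ref{thm:few} at their time
bounds, test the result, and repeat until it is optimal. The expected
number of trials is at most two.

We may assume $\varepsilon\le1$. Note that $N\le2m$ and $m\le nd$. There
are three cases.

If $d<N^{1/4}$, then $d^2\Delta N^{\varepsilon/4}\le N$, and
Theorem~\ref{thm:few} gives time $O(m)$.

If $n<N^{1/4}$, keep only $n$ values of each larger domain while computing
the assignment. This preserves the optimum, since a variable with $n$
available values can always move to one that no other variable uses. At
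most $n^2$ edges remain, and Theorem~\ref{thm:wice} needs $\Ot(n^2)=O(m)$
time.

Otherwise $n,d\ge N^{1/4}$. Then Theorem~\ref{thm:dense} gives $O(nd)$,
and Theorem~\ref{thm:few} gives $O(m+d^{2+\varepsilon}\Delta)$, as
$N^{\varepsilon/4}\le d^\varepsilon$. We run the algorithm with the
smaller bound.
\end{proof}

\section{Conclusion and Discussion}\label{sc:concl}
The \softad\ constraint can be made hyper-arc consistent from scratch in
expected time $O(m)$ when $m=\Omega(nd)$ or
$m=\Omega(d^{2+\varepsilon}\Delta)$. For these instances, checking
consistency costs no more than the filtering step of \cite{hoeve}. The
saving is a factor $n$ over \cite{hoeve}, and a polylogarithmic factor
over a direct use of \cite{wice}.

Several ingredients have a history. Lewis weights were brought into path
following by Lee and Sidford \cite{lee}, and the convex program
(\ref{eq:lewis}) is a form of the one used by Cohen and Peng \cite{cohen}.
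Here the barrier is averaged over small induced subgraphs, which makes the
number of rounds polylogarithmic. Collecting the constraints that a random
sample fails to account for goes back to Clarkson \cite{clarkson}. The use
of short cycles in Lemma~\ref{lem:exposed} is familiar from graph spanners
\cite{spanner}.

The algorithms are randomized and their constants are very large, so they
are not meant to replace augmenting paths in a solver. They also give no
improvement over \cite{wice} when, for example, $d$ is close to $n$ and
$m=n^{3/2}$. Whether $O(m)$ time is possible for all instances remains
open.

\end{document}
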